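# Finding a sparse Nonlinear Equilibrium: the condition number as an additive cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Polyak's Nonlinear Equilibrium (NE) in an economy with $n$ goods and $m\le n$ resources. Suppose that the operator of the underlying variational inequality is Lipschitz continuous and strongly monotone at the equilibrium, with condition number $\varkappa\in(0,1]$. The extra pseudo-gradient (EPG) method then reaches relative accuracy $\varepsilon$ with $O(\varkappa^{-1}\ln\varepsilon^{-1})$ operator evaluations. We show that if the NE has at most $k$ positive components, a deterministic method needs only
$$O\Big(k\ln\varepsilon^{-1}+\sqrt{k\ell/\varkappa}+k\ell\ln(2/\varkappa)\Big),\qquad \ell=\min\{k,\lceil\ln\varepsilon^{-1}\rceil\},$$
evaluations. The dimension does not appear, and the terms containing $\varkappa$ stay bounded as $\varepsilon\to0$. If $n\ge\sqrt{k/\varkappa}+k\ln(2/\varkappa)$, the arithmetic cost is $O(n^2)$ times this bound.

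We also prove a lower bound for deterministic methods, valid for small $\varkappa$ and $\varepsilon$ and for $n\ge k\varkappa^{-1/2}$. In this range the new method is optimal up to an absolute constant when $k\ln(2/\varkappa)\le\varkappa^{-1/2}$. For every $k$, the better of it and EPG is optimal up to a factor $O(\ln(2/\varkappa))$.

**Keywords:** Nonlinear Equilibrium, Variational inequality, Extra pseudo-gradient, Cutting planes, Sparsity, Oracle complexity.

## 1 Introduction

Linear Programming (LP) allocates $m$ limited resources among $n$ goods on the premise that the prices of goods and the stocks of resources are constants. R. Polyak [15], [16] studied a model in which the prices $c(x)$ respond to the output $x$, and the stocks $b(\lambda)$ respond to the resource prices $\lambda$. Given a technological matrix $A$, a pair $y^*=(x^*;\lambda^*)$ is a nonlinear equilibrium (NE) if
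$$x^*\in\operatorname{Argmax}\{(c(x^*),x)\mid Ax\le b(\lambda^*),\ x\ge0\},\tag{1}$$
$$\lambda^*\in\operatorname{Argmin}\{(b(\lambda^*),\lambda)\mid A^T\lambda\ge c(x^*),\ \lambda\ge0\}.\tag{2}$$

The main result of [16], its Theorem 4, concerns operators that are Lipschitz continuous and strongly monotone at $y^*$. It shows that the extra pseudo-gradient (EPG) method, which descends from [7], needs $O(\varkappa^{-1}\ln\varepsilon^{-1})$ operator evaluations, where $\varkappa\le1$ is the condition number. Hence
$$Comp(EPG)=O(n^2\varkappa^{-1}\ln\varepsilon^{-1}).\tag{3}$$

Three other lines of work bear on this bound.

a) A Euclidean contraction supplies separating hyperplanes for its fixed point [5], so cutting plane methods apply. They replace the factor $\varkappa^{-1}$ by $n$, up to logarithms. Quadratic work per iteration was achieved by Jiang, Lee, Song and Wong [6], and deterministically by Obozov and Gasnikov [13].

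b) Problems with Euclidean regularity are easier on an $\ell_1$ ball than on a Euclidean ball [2], [8], [10], [14]. The closest result to ours is due to Loginov et al. [8]. For monotone $L$-Lipschitz operators on an $\ell_1$ ball of radius $R$, they obtain the gap $\widetilde O(LR^2/N^2)$ after $N$ evaluations, estimating a Steiner point by many LPs at each step. If the operator is strongly monotone and $y^*$ has $k$ nonzero components, restarting their method gives $\widetilde O(\sqrt{k/\varkappa}\,\ln\varepsilon^{-1})$ evaluations.

c) First-order methods can identify the active constraints in finitely many steps [3], [12]. The time needed depends on margins at the solution, which can be arbitrarily small.

In a) and b), each digit of accuracy costs a power of $n$ or of $\varkappa^{-1}$. We show that this is unnecessary when few goods are produced and few resources are scarce. Let $y^*$ have at most $k$ positive components, and put
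$$J=\lceil\ln\varepsilon^{-1}\rceil,\qquad \ell=\min\{k,J\},\qquad M=\ln(2/\varkappa).\tag{4}$$

Our first contribution is the cutting pseudo-gradient (CPG) method. Under the assumptions behind (3), it needs
$$O\big(kJ+\sqrt{k\ell/\varkappa}+k\ell M\big)\tag{5}$$
evaluations. In particular, after a one-time cost $O(k\varkappa^{-1/2}+k^2M)$, each digit costs $O(k)$ evaluations. We assume neither global monotonicity, nor strict complementarity, nor a lower bound on the positive components of $y^*$.

Our second contribution is a lower bound of order
$$\min\big\{\varkappa^{-1}J,\ kJ+\sqrt{k\ell/\varkappa}\big\}\tag{6}$$
for all deterministic methods, valid for $\varkappa\le1/2000$, $\varepsilon\le1/100$ and $n\ge k\varkappa^{-1/2}$. In this range, (5) is the exact order of the complexity whenever $kM\le\varkappa^{-1/2}$. The lower bound also shows that for $k\ge\varkappa^{-1}$ the EPG evaluation count cannot be improved.

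Two devices lead to (5). The first is a cutting procedure whose error is governed by the unknown $\ell_1$ norm of the part of $y^*$ not yet discovered. The second is a schedule of runs which pays for discovering each component only once, although the method is never told when a discovery is made.

Several ingredients have predecessors. The use of $\ell_1$ geometry comes from the papers in b), and a Huber regularizer related to ours appears in [14]. Our path of minimizers resembles the dual method of Goldfarb and Idnani [4]. Counting retained cuts by a determinant follows [1], and a regularized determinant is used in [13]. The schedule resembles the restart sequence of [9]. The lower bound uses the resisting oracle technique of [11].

Section 2 lists the assumptions, and Section 3 turns an EPG step into a cut. Section 4 analyzes the cutting procedure. The CPG method is described in Section 5, and its complexity is established in Section 6. Section 7 contains the lower bound, with one Lipschitz estimate postponed to the Appendix. The last section discusses the limits of the results.

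## 2 Basic Assumptions

Let $d=n+m$, $\Omega=\mathbb R^d_+$ and
$$g(y)=(c(x)-A^T\lambda;\ Ax-b(\lambda)),\qquad y=(x;\lambda)\in\Omega .$$
By LP duality ([16], Theorem 1), a point $y^*\in\Omega$ is an NE if and only if it solves the variational inequality
$$(g(y^*),y-y^*)\le0\qquad\forall y\in\Omega.\tag{7}$$

As in Theorem 4 of [16], we assume that an NE exists and that, for some $\alpha,\beta,L>0$,
$$(c(x)-c(x^*),x-x^*)\le-\alpha\|x-x^*\|^2,\qquad (b(\lambda)-b(\lambda^*),\lambda-\lambda^*)\ge\beta\|\lambda-\lambda^*\|^2\tag{8}$$
for all $(x;\lambda)\in\Omega$, and
$$\|g(y_1)-g(y_2)\|\le L\|y_1-y_2\|\qquad\forall y_1,y_2\in\Omega.\tag{9}$$
We do not restrict the signs of $c$ and $b$, since (8) forces negative prices at very large outputs.

Put $\gamma=\min\{\alpha,\beta\}$ and $\varkappa=\gamma/L\le1$. The constants $\gamma$ and $L$ are known. The terms with $A$ cancel in $(g(y)-g(y^*),y-y^*)$, so (7) and (8) give
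$$(g(y),y-y^*)\le-\gamma\|y-y^*\|^2\qquad\forall y\in\Omega.\tag{10}$$

Throughout, $k\ge1$ is an integer upper bound on the number of positive components of $y^*$. Given $y_0\in\Omega$ and $0<\varepsilon<1$, an *$\varepsilon$-approximation* is a point $y$ with $\|y-y^*\|\le\varepsilon\|y_0-y^*\|$.

Norms without a subscript are Euclidean, and $[\,\cdot\,]_+$ is the componentwise positive part. For an index set $S$, the vector $y_S$ agrees with $y$ on $S$ and vanishes on the complement $S^c$. The set $\operatorname{top}_q(y)$ consists of the indices of $q$ components of $y$ of largest modulus, or of all indices if there are fewer than $q$.

**Remark 1.** When counting operations we use exact real arithmetic and assume, as in [16], that $m\le n$ and that one evaluation of $g$ costs $O(n^2)$.

**Example 1.** Suppose that the LP in (1) has a unique solution. Then $x^*$ is a vertex of its feasible set and has at most $m$ positive components. So one can take $k=2m$, however many goods there are.

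## 3 Cuts generated by the EPG step

Let $t=1/(2L)$. For any $y\in\mathbb R^d$ define
$$y'=[y]_+,\qquad \hat y=[y'+tg(y')]_+,\qquad y^+=[y'+tg(\hat y)]_+,\qquad r(y)=y-y^+ .$$
The residual $r(y)$ takes two evaluations of $g$, both in $\Omega$. Put $\delta=\sqrt\varkappa/2\le1/2$. The first inequality below is a form of the estimate in Theorem 4 of [16].

**Lemma 1.** *If (8) and (9) hold, then for all $y\in\mathbb R^d$*
$$\|y^+-y^*\|^2\le(1-\delta^2)\|y-y^*\|^2.\tag{11}$$
*Consequently,*
$$(r(y),y-y^*)\ge\delta\|r(y)\|\,\|y-y^*\|,\tag{12}$$
$$\tfrac12\delta^2\|y-y^*\|\le\|r(y)\|\le2\|y-y^*\|.\tag{13}$$

*Proof.* The two projections satisfy
$$(y'+tg(\hat y)-y^+,y^*-y^+)\le0,\qquad (y'+tg(y')-\hat y,y^+-\hat y)\le0 .$$
Adding these inequalities and expanding, we get
$$\begin{aligned}\|y^+-y^*\|^2\le{}&\|y'-y^*\|^2-\|y'-\hat y\|^2-\|\hat y-y^+\|^2\\&+2t(g(\hat y),\hat y-y^*)+2t(g(\hat y)-g(y'),y^+-\hat y).\end{aligned}$$
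By (9), the last term is at most $\frac14\|y'-\hat y\|^2+\|\hat y-y^+\|^2$. Together with (10) this gives
$$\|y^+-y^*\|^2\le\|y'-y^*\|^2-\tfrac34\|y'-\hat y\|^2-\varkappa\|\hat y-y^*\|^2\le(1-\tfrac38\varkappa)\|y'-y^*\|^2 .$$
Since $\|y'-y^*\|\le\|y-y^*\|$, inequality (11) follows. It can be rewritten as
$$2(r(y),y-y^*)\ge\|r(y)\|^2+\delta^2\|y-y^*\|^2,$$
which implies (12) and (13). □

By (13), $r(y)=0$ only at $y=y^*$. If a zero residual is ever computed, we stop. Below we assume that this does not happen.

## 4 Cutting Procedure

The input consists of a set $S\subseteq\{1,\dots,d\}$, a point $z$ vanishing outside $S$, a radius $R>0$, a number $\sigma\ge2$ and a number of steps $T$.

The procedure works in homogeneous coordinates $\xi=(w;\tau)\in\mathbb R^{d+1}$, which represent the point $z+Rw/\tau$. The equilibrium then corresponds to a whole ray, and the analysis is free to choose the best point on that ray. Let $S_0$ consist of $S$ and the index of $\tau$.

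We maintain a strictly convex quadratic function
$$\Phi(\xi)=\sum_i\phi_i(\xi_i)+\sum_{j\in K}f_j(\xi)^2,\qquad H=\tfrac12\nabla^2\Phi .$$
Here $\phi_i$ is a quadratic polynomial with leading coefficient $1/D_i$, the $f_j$ are affine, and $K$ is the set of retained cuts. Initially $K=\emptyset$ and $\phi_i(\xi_i)=\xi_i^2/D_i$, with $D_i=\sigma^2$ for $i\in S_0$ and $D_i=1$ otherwise.

Step $s=1,\dots,T$ starts from the minimizer $\xi^s=(w;\tau)$ of $\Phi$ and has three parts.

**a) Cut.** If $\tau>0$ and $\|w\|\le3\tau$, put
$$u_s=w/\tau,\qquad y_s=z+Ru_s,\qquad v_s=r(y_s)/\|r(y_s)\| .$$
Otherwise take a unit vector $v_s$ with $(v_s,w)=\|w\|$, and put $u_s=3v_s$ and $y_s=z+Ru_s$. In both cases $a_s=(v_s;-(v_s,u_s))$ satisfies
$$(a_s,\xi^s)\ge0,\qquad\|a_s\|^2\le10.\tag{14}$$

**b) Move.** Increase $\mu$ from $0$ and follow the minimizer $\xi(\mu)$ of $\Phi(\xi)+2\mu(a_s,\xi)$. Along the way, modify $\Phi$ whenever one of the following events occurs.

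- *Deletion.* If $f_j(\xi(\mu))=0$ for some $j\in K$, remove $j$ from $K$ for good.
- *Relaxation.* If $i\notin S_0$ and $o=\xi_i(\mu)$ satisfies $|o|=10\sqrt{D_i}$, subtract $\frac{3}{4D_i}(\xi_i-o)^2$ from $\phi_i(\xi_i)$. This multiplies $D_i$ by $4$.

Let $\chi(\mu)=(H^{-1}a_s,a_s)$, computed after all events at $\mu$ have been processed. Stop at the first value $\mu=\mu_s$ for which
$$\mu=1/30\qquad\text{or}\qquad\mu^2\chi(\mu)\ge1/20,\tag{15}$$
and put $\xi^{s+1}=\xi(\mu_s)$.

**c) Insertion.** Add $s$ to $K$, with $f_s(\xi)=1+\mu_s(a_s,\xi-\xi^{s+1})$.

The output $\bar y$ is a componentwise median of $y_1,\dots,y_T$.

An event changes neither the value nor the gradient of $\Phi$ at the current point. So $\xi(\mu)$ is continuous, and $\dot\xi=-H^{-1}a_s$ between events. The gradient of $f_s^2$ at $\xi^{s+1}$ is $2\mu_sa_s$, so $\xi^{s+1}$ minimizes the new $\Phi$.

**Theorem 1.** *Let (8) and (9) hold. Then:*

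*1) the procedure uses at most $2T$ evaluations of $g$ and $O(Td(d+T))$ other operations;*

*2) if $\|z-y^*\|\le R$ and $T\ge1000(|S|+1)\ln\sigma$, then*
$$\|\bar y-y^*\|\le\frac{64}{\delta}\max\Big\{\frac R\sigma,\ \frac{300\,\|y^*_{S^c}\|_1}{T}\Big\}.\tag{16}$$

*Proof.* We first derive two inequalities, (18) and (19), which serve both parts.

Events decrease $H$, so $\chi$ is nondecreasing during a move. If the move reaches a value $\mu'>0$, then (15) fails at all smaller values. Therefore
$$\chi(\mu)\le\frac1{20\mu'^2}\qquad\text{for }0\le\mu<\mu'.\tag{17}$$

Since $H\succeq\operatorname{diag}(1/D_i)$, we have $|\dot\xi_i|\le\sqrt{D_i\chi}$. Just after a relaxation, $|\xi_i|=5\sqrt{D_i}$ with the new $D_i$. By (17), this coordinate then travels at most $\sqrt{D_i/20}$ in the same move, so it is not relaxed again. Thus each move has finitely many events, and the procedure is well defined.

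Applying (17) with $\mu'=\mu_s$, we find
$$\mu_s(a_s,\xi^s-\xi^{s+1})=\mu_s\int_0^{\mu_s}\chi(\mu)\,d\mu\le\frac1{20}.$$
In view of (14), this gives
$$f_s(\zeta)\le1.05+\mu_s(a_s,\zeta)\qquad\forall\zeta\in\mathbb R^{d+1}.\tag{18}$$

Between events, the derivative of $\Phi(\xi(\mu))$ is $2\mu\chi(\mu)\ge0$. Each insertion adds $1$ to the current value, and the initial value is $0$. From now on $\Phi$, $K$ and $D_i$ denote the final objects, and $\bar\xi=\xi^{T+1}$. We have
$$\Phi(\bar\xi)\ge T,\qquad\nabla\Phi(\bar\xi)=0,\qquad f_s(\bar\xi)\ge0\ \ (s\in K),\qquad|\bar\xi_i|\le10\sqrt{D_i}\ \ (i\notin S_0).$$

Because the gradient vanishes, the tangents at $\bar\xi$ to the summands of $\Phi$ add up to the constant $\Phi(\bar\xi)$. We bound each tangent at an arbitrary point $\zeta$.

- For $s\in K$, the tangent to $f_s^2$ is $2f_s(\bar\xi)f_s(\zeta)-f_s(\bar\xi)^2\le[f_s(\zeta)]_+^2$.
- For $i\in S_0$, the tangent to $\phi_i$ is at most $\zeta_i^2/\sigma^2$ by convexity.
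- Let $i\notin S_0$ have been relaxed $j\ge0$ times, at positions $o_1,\dots,o_j$ with $|o_\nu|=10\cdot2^{\nu-1}$. Put $\omega_\nu=3\cdot4^{-\nu}$ for $\nu\le j$, and put $\omega_{j+1}=4^{-j}$, $o_{j+1}=\bar\xi_i$. The weights $\omega_\nu$ sum to $1$, and $\sum\omega_\nu|o_\nu|\le15(1-2^{-j})+10\cdot2^{-j}\le15$. The tangent to $\phi_i$ is therefore
$$\zeta_i^2-\sum_{\nu=1}^{j+1}\omega_\nu(\zeta_i-o_\nu)^2=2\zeta_i\sum_\nu\omega_\nu o_\nu-\sum_\nu\omega_\nu o_\nu^2\le30|\zeta_i|-75j .$$

Let $P$ be the total number of relaxations. Adding the three bounds, we obtain for every $\zeta$
$$T\le\frac{\|\zeta_{S_0}\|^2}{\sigma^2}+30\|\zeta_{S_0^c}\|_1-75P+\sum_{s\in K}[f_s(\zeta)]_+^2.\tag{19}$$

1) Taking $\zeta=0$ in (18) and (19) gives $P\le T$. There are also $T$ insertions and at most $T$ deletions. Each of these changes $H$ by a matrix of rank one, so $H^{-1}$ is updated in $O(d^2)$ operations. On each of the $O(T)$ linear pieces of the path, the direction and the next event are found in $O(d^2+dT)$ operations. The median fits within the same total.

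2) Let $K_1=\{s\in K\mid\mu_s<1/30\}$. For $s\in K_1$ consider
$$G_s=\operatorname{diag}(1/D_i)+\sum_{j\in K_1,\ j<s}\mu_j^2a_ja_j^T .$$
The $D_i$ never decrease and deletions are permanent. Hence $G_s$ is dominated by the matrix $H$ at the end of move $s$, and (15) gives $\mu_s^2(G_s^{-1}a_s,a_s)\ge1/20$. Adding $\mu_s^2a_sa_s^T$ to $G_s$ thus multiplies its determinant by at least $1.05$.

Put $\eta_i=\sum_{s\in K_1}\mu_s^2a_{s,i}^2$. By (14), $\sum_i\eta_i\le|K_1|/90$. Hadamard's inequality and $D_i\ge1$ give
$$1.05^{|K_1|}\le\prod_i(1+D_i\eta_i)\le\prod_iD_ie^{\eta_i}\le\sigma^{2|S_0|}\,4^P\,e^{|K_1|/90}.$$
Since $\ln1.05-1/90>1/30$, it follows that
$$|K_1|\le60|S_0|\ln\sigma+42P.\tag{20}$$

Now let $u^*=(y^*-z)/R$, so that $\|u^*\|\le1$ and $u^*_{S^c}=y^*_{S^c}/R$. Choose
$$\zeta=\tau^*(u^*;1),\qquad\tau^*=\min\Big\{\sigma,\ \frac T{300\|u^*_{S^c}\|_1}\Big\},$$
with $\tau^*=\sigma$ if $u^*_{S^c}=0$. For every $s$,
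$$(a_s,\zeta)=-\tau^*(v_s,u_s-u^*)\le-\tau^*\delta\|u_s-u^*\| .$$
In the first case of part a) this is (12). In the second case it holds because $(v_s,u_s-u^*)\ge2$, $\|u_s-u^*\|\le4$ and $\delta\le1/2$.

Call $s$ *good* if $\tau^*\delta\|u_s-u^*\|\le32$, and let $T_g$ be the number of good steps. By (18), $f_s(\zeta)\le1.05$ for all $s$. Moreover, $f_s(\zeta)<0$ if $\mu_s=1/30$ and $s$ is not good. Therefore (19) and (20) give
$$T\le2+0.1\,T-75P+1.1025\,(T_g+|K_1|)\le2+0.1\,T+67|S_0|\ln\sigma+1.1025\,T_g .$$
The assumption on $T$ implies $2\le0.003\,T$ and $67|S_0|\ln\sigma\le0.067\,T$. Hence $T_g\ge3T/4$.

For each coordinate $i$, at least $T/2$ steps satisfy $|y_{s,i}-y_i^*|\ge|\bar y_i-y_i^*|$, and at least $T/4$ of these are good. Summing over $i$, we get
$$\frac T4\|\bar y-y^*\|^2\le\sum_{s\ \text{good}}\|y_s-y^*\|^2\le T\Big(\frac{32R}{\delta\tau^*}\Big)^2,$$
which is (16). □

## 5 Cutting Pseudo-Gradient Method for finding NE

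The method keeps a list $S$ of goods and resources presumed to be active. It also keeps a *record* $\tilde y$, the point of smallest residual norm among $y_0$ and the outputs of the cutting procedure so far. Initially $\tilde y=y_0$ and $S=\operatorname{top}_k(y_0)$.

Let $I$ be the largest integer with $16^I\le\ell$, and put
$$p_0=\big\lceil\sqrt{k/\ell}\,\big\rceil,\qquad h=1+\ln\delta^{-1}+\frac{p_0}{k\delta},\qquad\sigma=2000\,\delta^{-3}e^h .$$

The work is divided into rounds $j=1,2,\dots$, each with an *effort* $p\ge1$. If $4^I$ divides $j$, the round is a *cleaning* round and $p=2\sqrt k$. Otherwise it is an *ordinary* round and $p=2^ip_0$, where $4^i$ is the largest power of $4$ dividing $j$. A round proceeds as follows.

1) Put $Q=\operatorname{top}_k(\tilde y)$, $z=\tilde y_Q$, $R=4\delta^{-2}\|r(\tilde y)\|$ and $S'=S\cup Q$.

2) Run the cutting procedure with $S'$, $z$, $R$, $\sigma$ and
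$$T=\big\lceil1000(|S'|+1)\ln\sigma+60000\,p/\delta\big\rceil.\tag{21}$$
Compute the residual of its output $\bar y$ and update the record.

3) In an ordinary round, add to $S$ the $9p^2$ indices outside $S$ with the largest $|\bar y_i|$, or all of them if fewer remain. In a cleaning round, replace $S$ by $\operatorname{top}_k(\bar y)$.

The method stops after the first cleaning round with $j>70\ell+J/h$ and returns $[\bar y]_+$.

We need a standard fact about thresholding.

**Lemma 2.** *Let $y,u$ be vectors and $Q=\operatorname{top}_q(y)$. Then*
$$\|u_{Q^c}\|\le\|y_Q-u\|\le2\|y-u\|+\|u\|_1/\sqrt q .$$
*The last term can be omitted if $u$ has at most $q$ nonzero components.*

*Proof.* The first inequality is immediate. Let $Q'=\operatorname{top}_q(u)$. Then
$$\|y-y_Q\|\le\|y-y_{Q'}\|\le\|y-u\|+\|u-u_{Q'}\| .$$
The components of $u-u_{Q'}$ have modulus at most $\|u\|_1/q$, so $\|u-u_{Q'}\|^2\le\|u\|_1^2/q$. This vector is zero if $u$ has at most $q$ nonzero components. The triangle inequality completes the proof. □

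Call a number $E>0$ *admissible* for the current state if
$$\|y^*_{S^c}\|\le E\qquad\text{and}\qquad\|r(\tilde y)\|\le2E .$$
Admissible numbers are used only in the analysis. By Lemma 2 and (13), $E_0=2\|y_0-y^*\|$ is admissible at the start.

**Lemma 3.** *Let $E$ be admissible before a round with list $S$ and effort $p$, and put*
$$E'=\max\{e^{-h}E,\ \|y^*_{S^c}\|_1/p\}.\tag{22}$$
*Then $\|\bar y-y^*\|\le E'/3$, and $E'$ is admissible after the round. After an ordinary round, $E$ is still admissible as well. In a cleaning round, $E'\le E/2$.*

*Proof.* By Lemma 2 and (13),
$$\|z-y^*\|\le2\|\tilde y-y^*\|\le R\le8E/\delta^2 .$$
So Theorem 1 applies. Since $S'\supseteq S$, it gives
$$\|\bar y-y^*\|\le\max\Big\{\frac{512E}{\delta^3\sigma},\ \frac{19200\,\|y^*_{S^c}\|_1}{\delta T}\Big\}\le\frac{E'}3 .$$
By (13), the new record has residual norm at most $2E'$.

In an ordinary round, apply Lemma 2 with $q=9p^2$ to the restrictions of $\bar y$ and $y^*$ to $S^c$. The part of $y^*$ outside the new list has norm at most $2E'/3+\|y^*_{S^c}\|_1/(3p)\le E'$. The list only grows and the record residual does not increase, so $E$ remains admissible.

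In a cleaning round, Lemma 2 with $q=k$ bounds the same norm by $2E'/3$. Finally, $\|y^*_{S^c}\|_1\le\sqrt k\,E$, $p=2\sqrt k$ and $h\ge1$ give $E'\le E/2$. □

## 6 Complexity of the CPG method

**Theorem 2.** *Let (8) and (9) hold, let $y^*$ have at most $k$ positive components, and let $0<\varepsilon<1$. With $J$, $\ell$ and $M$ from (4), put*
$$\mathcal B=kJ+\sqrt{k\ell/\varkappa}+k\ell M .$$
*Then:*

*1) the CPG method returns an $\varepsilon$-approximation in $\Omega$;*

*2) it uses $O(\mathcal B)$ evaluations of $g$, with an absolute constant;*

*3) under the conventions of Remark 1,*
$$Comp(CPG)=O\big(n\,(n+\sqrt{k/\varkappa}+kM)\,\mathcal B\big),$$
*which is $O(n^2\mathcal B)$ if $n\ge\sqrt{k/\varkappa}+kM$;*

*4) if $\varepsilon\le\varkappa$, an $\varepsilon$-approximation can be found with $O(\mathcal B)$ evaluations without knowing $k$.*

*Proof.* 1) Imagine that the rounds go on forever, and group them into phases $\nu=0,1,\dots$. Phase $\nu$ starts with an admissible number $E_\nu$. It ends with the first round in which the number $E'$ from (22), computed with $E=E_\nu$, is at most $E_\nu/2$. We then put $E_{\nu+1}=E'$.

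By Lemma 3, every cleaning round ends a phase. Hence, before each round of phase $\nu$, the number $E_\nu$ is admissible and the list contains the list with which the phase started.

Let $\nu^*$ be the first index with $E_{\nu^*}\le\varepsilon E_0$. Since $E_{\nu+1}\le E_\nu/2$, we have $\nu^*\le2J$. We show that the phases $\nu<\nu^*$ contain at most $70\ell+J/h$ rounds.

Let $U_\nu$ be the set of positive components of $y^*$ missing from the list at the start of phase $\nu$. Define
$$V_\nu=\bigcup_{\nu\le\nu'<\nu^*}U_{\nu'},\qquad k_\nu=|V_\nu\setminus V_{\nu+1}|,\qquad\pi_\nu=\frac{\|y^*_{V_\nu}\|_1}{E_\nu}.$$
Then $V_{\nu^*}=\emptyset$, $\pi_{\nu^*}=0$ and $\sum_{\nu<\nu^*}k_\nu\le k$.

We have $V_\nu\setminus V_{\nu+1}\subseteq U_\nu$ and $\|y^*_{U_\nu}\|\le E_\nu$. So the Cauchy–Schwarz inequality gives $\pi_\nu\le\sqrt{k_\nu}+\pi_{\nu+1}/2$, and hence $\pi_\nu^2\le2k_\nu+\pi_{\nu+1}^2/2$. Summing over $\nu$, we obtain
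$$\sum_{\nu<\nu^*}\pi_\nu^2\le4k.\tag{23}$$

*The number of phases.* Every phase $\nu<\nu^*$ is of at least one of the following kinds.

- $E_{\nu+1}=e^{-h}E_\nu$. There are at most $1+J/h$ such phases.
- $k_\nu\ge1$. There are at most $k$ such phases.
- Neither of the above holds. Then (22) and $p\ge1$ give $E_{\nu+1}\le\|y^*_{V_\nu}\|_1=\|y^*_{V_{\nu+1}}\|_1$, that is, $\pi_{\nu+1}\ge1$. By (23), there are at most $4k$ such phases.

Therefore
$$\nu^*\le\min\{2J,\ 5k+1+J/h\}\le6\ell+J/h.\tag{24}$$

*The length of a phase.* Let $i\ge0$ be the least integer with $2^ip_0\ge2\pi_\nu$. Then $4^i\le1+16\pi_\nu^2/p_0^2$. Among any $4^i$ consecutive rounds, one has a number divisible by $4^i$. That round is either a cleaning round or has effort $p\ge2\pi_\nu$. In both cases it ends phase $\nu$, unless the phase has ended earlier. So the phase has at most $4^i$ rounds.

By (23) and (24), the phases $\nu<\nu^*$ contain at most
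$$\nu^*+64k/p_0^2\le70\ell+J/h$$
rounds. The last round of the method is thus a cleaning round in a phase $\nu\ge\nu^*$. Lemma 3 gives
$$\|[\bar y]_+-y^*\|\le\|\bar y-y^*\|\le E_\nu/6\le\varepsilon\|y_0-y^*\| .$$

2) The rounds split into cycles of $4^I\le\ell$ rounds, each ending with a cleaning round. So the method makes at most $71\ell+J/h$ rounds.

For $i<I$, a cycle has at most $4^{I-i}$ ordinary rounds of effort $2^ip_0$. Since $p_0^2\le4k/\ell$, the number of indices added in a cycle is at most
$$9I\,4^Ip_0^2\le9\cdot16^I\cdot4k/\ell\le36k .$$
Hence $|S'|\le38k$ in every round.

Next, $\sqrt k\le\sqrt\ell\,p_0<4^{I+1}p_0$. So the efforts in a cycle sum to at most
$$2\cdot4^Ip_0+2\sqrt k\le10\cdot4^Ip_0 .$$
Also $\ln\sigma=O(h)$ and $p_0/\delta\le kh$. By (21), the average of $T$ over a cycle is $O(kh)$. The total number of steps, and hence of evaluations, is
$$O\big(kh(\ell+J/h)\big)=O\big(kJ+\ell p_0/\delta+k\ell(1+\ln\delta^{-1})\big)=O(\mathcal B).$$

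3) Every effort is at most $2\sqrt k$, so $T=O(\sqrt{k/\varkappa}+kM)$ in every round. The claim follows from part 2) and from part 1) of Theorem 1.

4) Run the method with the guesses $k'=1,2,4,\dots$ and the accuracy $\varepsilon'=\varepsilon\delta^4/16$. Accept the first output $y$ with
$$\|r(y)\|\le\tfrac14\varepsilon\delta^2\|r(y_0)\| .$$
By (13), an accepted point is an $\varepsilon$-approximation, and every $\varepsilon'$-approximation is accepted. So we stop with some $k'<2k$.

The count in part 2) does not use the sparsity of $y^*$, so it holds for wrong guesses too. Doubling $k'$ multiplies the corresponding bound by at least $\sqrt2$, so the bound for the last guess dominates the sum. Finally, $\varepsilon\le\varkappa$ implies $\lceil\ln(1/\varepsilon')\rceil=O(J)$. □

**Remark 2.** The proof uses the map $y\mapsto y^+$ only through (11). Suppose that (9) is known only for $y_2=y^*$. Theorem 2 of [16] shows that the projected step $y^+=[y'+\gamma L^{-2}g(y')]_+$ then satisfies $\|y^+-y^*\|^2\le(1-\varkappa^2)\|y'-y^*\|^2$. Using this step with $\delta=\varkappa/2$, the CPG method needs
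$$O\big(kJ+\varkappa^{-1}\sqrt{k\ell}+k\ell M\big)$$
evaluations, compared with $O(\varkappa^{-2}J)$ in [16].

## 7 Lower bound for deterministic methods

We build price operators from finite lists of tests. Fix $0<\rho\le1$. A *test* consists of a unit vector $v_s\in\mathbb R^n$, a threshold $\theta_s$, a width $\Delta_s>0$ and a point $z_s\in\mathbb R^n$. It *rejects* $x$ if $(v_s,x)\ge\theta_s+\Delta_s$. It is *undecided* at $x$ if $\theta_s<(v_s,x)<\theta_s+\Delta_s$.

A list of tests $s=1,\dots,N$ is *compatible* with a point $x^*$ if the following three conditions hold.

(i) $\Delta_1\ge\dots\ge\Delta_N$.

(ii) $(v_s,x^*)\le\theta_s-\Delta_s$ and $\rho\|z_s-x^*\|^2\le\Delta_s^2$ for all $s$.

(iii) At every $x$, the vectors $v_s$ of the undecided tests can be split into at most two orthonormal systems.

For $s\le N$ put
$$q_s(x)=\min\Big\{1,\frac{[(v_s,x)-\theta_s]_+}{\Delta_s}\Big\}^2,\qquad w_s=\Delta_sv_s-\rho z_s .$$
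Put also $q_{N+1}=1$ and $w_{N+1}=-\rho x^*$. Define
$$F(x)=\rho x+\sum_{s=1}^{N+1}q_s(x)Q_s(x)\,w_s,\qquad Q_s=\prod_{j<s}(1-q_j).\tag{25}$$
The weights $q_sQ_s$ are nonnegative and sum to $1$.

**Lemma 4.** *If the list is compatible with $x^*$, then:*

*1) $F(x^*)=0$ and $(F(x),x-x^*)\ge\frac\rho2\|x-x^*\|^2$ for all $x$;*

*2) $F$ is Lipschitz continuous with constant $13$;*

*3) if test $s$ rejects $x$, then $F(x)$ is determined by the first $s$ tests.*

*Proof.* By (ii), $q_s(x^*)=0$ for $s\le N$, so $F(x^*)=0$. If $s\le N$ and $q_s(x)>0$, then $(v_s,x-x^*)\ge\Delta_s$. Using (ii) again, we get
$$(\rho x+w_s,x-x^*)\ge\rho\|x-x^*\|^2-\rho\|z_s-x^*\|\,\|x-x^*\|+\Delta_s^2\ge\tfrac\rho2\|x-x^*\|^2 .$$
The same bound is clear for $s=N+1$, and averaging proves 1). Part 2) is proved in the Appendix. If test $s$ rejects $x$, then $Q_j(x)=0$ for all $j>s$, which proves 3). □

**Theorem 3.** *Let $\varkappa\le1/2000$, $\varepsilon\le1/100$, $k\ge1$, $m\ge1$ and $n\ge k\varkappa^{-1/2}$. Consider a deterministic method that knows $A$, $b$, $\gamma$, $L$ and $k$, starts from $y_0=0$, and evaluates $c$ at no more than $N$ points. Suppose that it returns an $\varepsilon$-approximation for every economy that satisfies (8) and (9) with $\gamma/L=\varkappa$ and whose NE has at most $k$ positive components. Then, for an absolute constant $c_0>0$,*
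$$N\ge c_0\min\big\{\varkappa^{-1}J,\ kJ+\sqrt{k\ell/\varkappa}\big\}.$$

*Proof.* Put $\rho=28\varkappa<1/64$. Given a list compatible with a point $x^*\ge0$ with $\|x^*\|\le1$, consider the economy
$$c=-F,\qquad b_i(\lambda)=1+\lambda_i,\qquad a_{ij}=(mn)^{-1/2}.$$
Here $\|A\|=1$ and $Ax^*\le b(0)$, so $y^*=(x^*;0)$ solves (7). By Lemma 4, (8) and (9) hold with $\alpha=\rho/2$, $\beta=1$ and $L=14$. Thus $\gamma/L=\varkappa$.

We build the list while the method runs, making sure that each query is rejected by some test. By part 3) of Lemma 4, the answers do not depend on later tests or on $x^*$. Consequently, any two candidates for $x^*$ that are compatible with the final list must be at distance at most $2\varepsilon$. Here a candidate is a nonnegative vector of norm at most $1$ with at most $k$ positive components. We use two strategies.

*a) The cost of accuracy.* Let $k'=\min\{k,\lfloor1/(64\rho)\rfloor\}$. The candidates form a box in the first $k'$ coordinates, initially $[0,1/\sqrt{k'}]^{k'}$, and vanish elsewhere. Queries are assigned to these coordinates cyclically.

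Let the query $x$ be assigned to coordinate $i$, whose current interval is $[a,a+8\Delta]$. Append a test of width $\Delta$ whose point $z$ is the center of the current box, choosing $v$ and $\theta$ as follows.

- If $x_i\ge a+4\Delta$, take $v=e_i$ and $\theta=a+3\Delta$, and shrink the interval to $[a,a+2\Delta]$.
- Otherwise take $v=-e_i$ and $\theta=-(a+5\Delta)$, and shrink the interval to $[a+6\Delta,a+8\Delta]$.

The new test rejects $x$, and (i) is clear. The interval being cut is a longest one, so $\|z-x^*\|^2\le64k'\Delta^2\le\Delta^2/\rho$ for all $x^*$ in the box. Thus (ii) holds on the shrunken box. A test is undecided only when $x_i$ lies in the discarded part of its interval. So at most one test per coordinate is undecided at any point, and (iii) holds.

After $N$ queries, the box has diameter at least $4^{-\lceil N/k'\rceil}$. This must not exceed $2\varepsilon$, so
$$N\ge k'(\log_4\varepsilon^{-1}-3/2)\ge\tfrac12k'\log_4\varepsilon^{-1}.\tag{26}$$
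The right-hand side is of order $\min\{k,\varkappa^{-1}\}J$.

*b) The cost of discovery.* Let $k_0=\lfloor k/\ell\rfloor$ and $B=\lfloor(22k_0\rho)^{-1/2}\rfloor$. If $B<4$, then $k>1/(352\rho)$. In that case (26) is of order $\varkappa^{-1}J$, and the theorem is proved. So assume $B\ge4$.

For each level $j=1,\dots,\ell$, take $k_0$ blocks of $B$ coordinates, all blocks being disjoint. They fit because $\ell k_0B\le k\varkappa^{-1/2}\le n$. The candidates vanish outside the blocks. In each block of level $j$ they have exactly one nonzero component, equal to $a_j=2^{-j}/\sqrt{k_0}$. Their norm is less than $1$, and they have at most $k$ positive components.

The blocks are used in order of increasing level, each for $B-2$ consecutive queries. Let the query $x$ be assigned to a block $\mathcal I$ of level $j$. Put $\Delta=a_j/(4B)$, and let $z$ be the part of $x^*$ already fixed on the finished blocks.

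- If $x_i\ge2\Delta$ for some $i\in\mathcal I$, pick one such $i$ and declare $x_i^*=0$. Take $v=e_i$ and $\theta=\Delta$.
- Otherwise take $v=-B^{-1/2}\sum_{i\in\mathcal I}e_i$ and $\theta=\Delta-a_j/\sqrt B$. Then $(v,x)>-a_j/(2\sqrt B)\ge\theta+\Delta$.

In both cases the test rejects $x$. We append it unless it is already in the list. At least two coordinates of each block are never declared zero during its queries. When the block is finished, we give the value $a_j$ to one of them.

Condition (i) is clear. Condition (iii) holds because the coordinate vectors and the normalized block sums form two orthonormal systems. Every remaining candidate satisfies $(v,x^*)=\theta-\Delta$ and
$$\|z-x^*\|^2\le\tfrac43\,4^{-j}=\tfrac{64}3k_0B^2\Delta^2\le\Delta^2/\rho,$$
which is (ii).

Suppose that $N\le\ell k_0(B-2)/2$. Then at least $k_0/2$ blocks are unfinished, and two remaining candidates differ in all of them. Their distance is at least $\sqrt{k_0}\,a_\ell=2^{-\ell}$. This exceeds $2\varepsilon$, because $\varepsilon\le1/100$ gives
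$$\ell+1<\ln\varepsilon^{-1}+2<\log_2\varepsilon^{-1}.$$
We have a contradiction. Using $B-2\ge\frac25(B+1)$ and $k_0\ge k/(2\ell)$, we conclude that
$$N>\frac{\ell k_0(B-2)}2\ge\frac15\sqrt{\frac{k\ell}{44\rho}}.\tag{27}$$
Bounds (26) and (27) together prove the theorem. □

**Corollary.** *Under the conditions of Theorem 3, the least possible worst-case number of evaluations has exactly the order (6) in each of the following cases:*

*1) $k\ell M^2\le\varkappa^{-1}$, and in particular $kM\le\varkappa^{-1/2}$;*

*2) $J\ge kM$;*

*3) $k\ge\varkappa^{-1}$.*

*In case 1) this order is attained by the CPG method. For every $k$, the better of the CPG and EPG methods is optimal up to a factor $O(M)$.*

*Proof.* By (11), the EPG method needs $O(\varkappa^{-1}J)$ evaluations, which settles case 3). The term $k\ell M$ in (5) is at most $\sqrt{k\ell/\varkappa}$ in case 1), at most $kJ$ in case 2), and at most $MkJ$ always. In case 1) we also have $k\le k\ell\le\varkappa^{-1}$, so (5) is $O(\varkappa^{-1}J)$. □

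## 8 Appendix

We estimate the Lipschitz constant of the operator (25). It is continuous and piecewise polynomial. So it is enough to bound its derivative away from the hyperplanes $(v_s,x)=\theta_s$ and $(v_s,x)=\theta_s+\Delta_s$.

Regard the sum in (25) as a function of $q_1,\dots,q_N$. Its partial derivative with respect to $q_s$ is $Q_s(w_s-\bar w_s)$, where
$$\bar w_s=\sum_{j=s+1}^{N+1}q_j\prod_{s<i<j}(1-q_i)\,w_j$$
is a convex combination of $w_{s+1},\dots,w_{N+1}$. By (i) and (ii), for $s\le j\le N$,
$$\|w_j+\rho x^*\|\le\Delta_j+\rho\|z_j-x^*\|\le2\Delta_s ,$$
and $w_{N+1}+\rho x^*=0$. Hence $\|w_s-\bar w_s\|\le4\Delta_s$.

Let $\zeta$ be a unit vector, and let $W$ be the set of tests undecided at $x$. The derivative of $q_s$ along $\zeta$ is $2\sqrt{q_s}\,(v_s,\zeta)/\Delta_s$ for $s\in W$, and it is zero otherwise. By the Cauchy–Schwarz inequality, $Q_s\le1$ and (iii),
$$\begin{aligned}\|F'(x)\zeta\|&\le\rho+8\sum_{s\in W}Q_s\sqrt{q_s}\,|(v_s,\zeta)|\\&\le\rho+8\Big(\sum_{s\in W}q_sQ_s\Big)^{1/2}\Big(\sum_{s\in W}(v_s,\zeta)^2\Big)^{1/2}\le1+8\sqrt2<13 .\end{aligned}$$
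This completes the proof of Lemma 4.

## 9 Concluding Remarks

For an NE with at most $k$ positive components, the bound (5) separates two tasks. Discovering which goods are produced and which resources are scarce accounts for $\sqrt{k\ell/\varkappa}$ evaluations, which never exceeds $k\varkappa^{-1/2}$. Computing their outputs and prices accounts for $k$ evaluations per digit. By Theorem 3, neither cost can be avoided by a deterministic method in a large economy, unless it exceeds the EPG bound.

The third term $k\ell M$ comes from restarting the cutting procedure in every round. Outside the cases listed in the Corollary, it leaves a gap of at most a factor $O(M)$ between our bounds.

The lower bound uses operators that are strongly monotone at the equilibrium, as in [16], but need not be monotone elsewhere. It says nothing about randomized methods or about the smaller class of globally monotone operators.

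The CPG method gains nothing over EPG when $k\ge\varkappa^{-1}$, and nothing over general cutting plane methods when $k$ is comparable with $n$. Its absolute constants are large, and we have not tested it numerically.
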